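\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Barrier Functions of Bounded Curvature for Arbitrary Static Obstacles, with Application to Euler-Lagrange Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust barrier-function designs for multiple obstacles usually assume that the obstacles leave a common direction of escape. This paper shows that such an assumption can always be met by a small nonuniform enlargement, at a cost that is independent of the number, shape and spacing of the obstacles. For every closed set in $\R^n$ and every $\varepsilon>0$, we construct a barrier function that is negative on the set and positive at distance $\varepsilon$ or more from it. Its zero level set is a hypersurface of curvature $O(\sqrt n\log(2n)/\varepsilon)$. Its value and gradient come from one convex program in $n$ variables that involves only nearby obstacles. This yields a cascade controller with a globally Lipschitz outer loop for fully actuated Euler-Lagrange systems with bounded model errors and disturbances. From initial states with clearance $\varepsilon$ and small tracking error, it avoids arbitrary static obstacles and respects a velocity limit. We also prove a sharp lower bound on the Lipschitz constant of robustly safe velocity feedback on a torus. For revolute joints at a fixed angular resolution, the logarithm disappears and the order $\sqrt n/\varepsilon$ is optimal. The optimal order for nonperiodic barrier functions on $\R^n$ is left open.
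\end{abstract}

\section{Introduction}

A control barrier function turns a state constraint into a linear inequality on the input, and a quadratic program (QP) then selects the admissible input nearest to a given command \cite{Ames}. For mechanical systems, this is often done at the velocity level, with an inner loop tracking the filtered velocity \cite{MolnarFree,Liu}. Such a cascade makes two demands on the safe set. At each boundary point, some velocity must point inward fast enough to absorb the tracking error. This velocity must also vary slowly enough for the inner loop to follow it.

With many obstacles, both demands can fail. Opposing obstacles make the robust constraints infeasible, and a feasible QP with several constraints need not have a Lipschitz solution \cite{Mestres}. The reformulations in \cite{Wu,Agrawal} restore Lipschitz continuity, but they start from a known feasible feedback. A soft minimum merges the constraints into one smooth function \cite{MolnarAmes}, but the gradient of that function may vanish on the boundary. The feasibility theory for soft minima in \cite{Alan} and the theory for infinitely many constraints in \cite{Cohen} both assume that the active constraints have a common direction of strict increase.

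Our starting point is the work of Liu, Wu, Liu and Jiang \cite{Liu} on Euler-Lagrange (EL) systems with ball obstacles and velocity constraints. Their design requires a distance condition: two balls that are both close to the robot must have close centers \cite[Assumption 3]{Liu}. They suggest that a given unsafe region can be brought into this form by rasterizing it and adding balls \cite[Remark 2]{Liu}, without a proof or an estimate. This raises the question that we address. Can every unsafe region be enlarged by at most $\varepsilon$ so that a robust Lipschitz design applies, and what does this cost when the number $n$ of degrees of freedom is large?

The usual smoothing tools do not answer this question. Uniform enlargement can fail, since there are compact sets in $\R^4$ whose offset boundaries are not manifolds for a whole interval of radii \cite{Ferry}. Smoothing by double offsets requires a regularity hypothesis on the set \cite{Chazal}. Mollification and Sard's theorem give a smooth boundary, but no bound on its curvature. Quantitative transversality \cite{Yomdin,Donaldson} gives estimates whose constants depend on the dimension. For fixed $n$, one could also round the corners of a union of grid cubes. However, $2^n$ cubes meet at each vertex, and any subset of them may be occupied. The difficulty is to control the dependence on $n$, both in the curvature and in the computation.

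This paper makes four contributions.
\begin{enumerate}
\item For every closed obstacle set, we construct a single barrier function that enlarges the set by less than $\varepsilon$ and whose zero level set has curvature at most $576\sqrt n\ln(1000n)/\varepsilon$ (Theorem \ref{thm:barrier}). Each evaluation solves one convex program, and no grid is stored or enumerated.
\item We obtain a cascade controller for fully actuated EL systems among arbitrary static obstacles, under a velocity limit and bounded model errors and disturbances (Theorem \ref{thm:EL}). The initial state must have enough clearance and a small tracking error. The gain and the bound on the feedback force do not depend on the obstacles.
\item We prove that the distance condition of \cite{Liu} can always be met by balls of radius comparable to $\varepsilon/(\sqrt n\log(2n))$ (Proposition \ref{prop:balls}).
\item On a torus of period $p$, we show that no velocity feedback with Lipschitz constant below $4d_r/p$ avoids even one point under disturbances of size $d_r$ (Theorem \ref{thm:torus}). The constant is sharp in every dimension. It follows that the curvature order $\sqrt n/\varepsilon$ is optimal on tori when $\varepsilon/(p\sqrt n)$ is fixed (Corollary \ref{cor:sharp}).
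\end{enumerate}

The construction prescribes the critical points in advance. We approximate the squared distance to the obstacles by a function whose $i$-th partial derivative has a sign determined by the $i$-th coordinate alone. Its critical points are then exactly the points of a fixed grid, whatever the obstacles are, and each of them can be moved off the zero level separately. The approximation is a variant of the sup-convolution used by Lasry and Lions \cite{LL}. The use of a grid is suggested by \cite{Liu}, and assigning one critical point to each cell of a complex is familiar from discrete Morse theory \cite{Forman}. The lower bound is a degree argument in the spirit of the cup-length estimates on tori in \cite{CZ}. The inner-loop analysis is the standard one; see \cite{MolnarFree,Liu}.

Section \ref{sec:problem} formulates the problem. Section \ref{sec:barrier} constructs the barrier function, and Section \ref{sec:cascade} designs the controller. Section \ref{sec:balls} treats the distance condition, Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:conclusion} concludes.

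\subsubsection*{Notations}

We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for an open ball, and $t_+=\max\{t,0\}$. A map on $\R^n$ is $p$-periodic if it is invariant under translations by $p\Z^n$. The pointwise Lipschitz constant of a map $G$ is
\[
\lip G(x)=\limsup_{x'\to x}\frac{|G(x')-G(x)|}{|x'-x|}.
\]
If $\lip G\le L$ at every point of a convex set, then $G$ is $L$-Lipschitz on that set.

\section{Problem Formulation}\label{sec:problem}

Consider the EL system
\begin{equation}\label{EL}
M(q)\ddot q+C(q,\dot q)\dot q+N(q,\dot q)=u+w(t),
\end{equation}
with configuration $q\in\R^n$, control input $u\in\R^n$ and a bounded measurable disturbance $w$.

\begin{assumption}\label{ass:EL}
The matrix $M$ is symmetric and continuously differentiable, with $\mu_1I\le M(q)\le\mu_2I$ for positive constants $\mu_1,\mu_2$. The maps $C$ and $N$ are locally Lipschitz, and $\dot M-2C$ is skew-symmetric. A locally Lipschitz function $\hat u$ and a constant $\bar w$ are known such that
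\begin{equation}\label{model}
|\hat u(q,\dot q,v)-N(q,\dot q)-C(q,\dot q)v+w(t)|\le\bar w
\end{equation}
for all $q$ and $t$ whenever $|\dot q|,|v|\le\bar v$. Here $\bar v$ is the velocity limit.
\end{assumption}

If $N$ and $C$ are bounded at bounded velocities, one may take $\hat u=0$.

\begin{assumption}\label{ass:vc}
The velocity command $v_c$ is Lipschitz in time with constant $v_c^d$, and $|v_c(t)|\le\bar v_c<\bar v$.
\end{assumption}

The obstacles form a nonempty closed set $O\subset\R^n$. We require $q(t)\notin O$ and $|\dot q(t)|\le\bar v$ for all $t\ge0$, and the command should be modified only near $O$. Proximity is measured as follows.

\begin{definition}
A \emph{clearance function} for $O$ at scale $\varepsilon>0$ is a function $f:\R^n\to[0,\varepsilon^2]$ such that $f=0$ on $O$ and $f-|\cdot|^2$ is concave.
\end{definition}

Every $O$ has a clearance function at every scale, namely
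\begin{equation}\label{canonical}
f(q)=\min\{\dist(q,O)^2,\varepsilon^2\}.
\end{equation}
Indeed, $\dist(q,O)^2-|q|^2$ is an infimum of affine functions. For this choice, $f(q)=\varepsilon^2$ means $\dist(q,O)\ge\varepsilon$.

\begin{remark}\label{rem:workspace}
For a manipulator, workspace distances suffice. Suppose that the positions $p_b(q)$ of the body points are $C^2$, with first and second derivatives along unit-speed lines bounded by $J_1$ and $J_2$. Let $\Delta(q)=\inf_{b,o}|p_b(q)-o|$, where $o$ ranges over the workspace obstacles. Given $\Delta_0>0$, put $J=J_1^2+\Delta_0J_2$. Then
\[
f=\min\{\Delta^2,\Delta_0^2\}/J
\]
is a clearance function for $\{\Delta=0\}$ at scale $\Delta_0/\sqrt J$. To see this, restrict $\min\{|p_b-o|^2,\Delta_0^2\}$ to a line. At each point, it is touched from above by a $C^2$ function whose second derivative there is at most $2J$. It therefore becomes concave after subtracting $J|q|^2$, and taking the infimum preserves concavity.
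\end{remark}

The two demands of the cascade are captured by the next definition.

\begin{definition}
A $C^1$ function $h:\R^n\to\R$ is \emph{$r$-regular} if, at every point of the collar
\[
\mathcal C=\{q:|h(q)|\le r|\nabla h(q)|\},
\]
we have $\nabla h(q)\ne0$ and $\lip\nabla h(q)\le|\nabla h(q)|/r$.
\end{definition}

The collar is closed and contains the zero set of $h$. With $\nu=\nabla h/|\nabla h|$, the chain rule gives
\begin{equation}\label{normal}
\lip\nu\le\frac1r,\qquad \lip\frac{h}{|\nabla h|}\le1+\frac{|h|}{r|\nabla h|}\le2\qquad\text{on }\mathcal C.
\end{equation}
In particular, the zero set is a hypersurface of curvature at most $1/r$. Our main task is to find an $r$-regular function that separates $\{f=0\}$ from $\{f=\varepsilon^2\}$, with $r$ independent of $f$.

\section{Barrier Function Design}\label{sec:barrier}

Fix a clearance function $f$ at scale $\varepsilon$. We use a grid of spacing $a$ and measure lengths in grid units:
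\begin{equation}\label{scale}
a=\frac{\varepsilon}{4\sqrt n},\qquad g(y)=\frac{f(ay)}{a^2}.
\end{equation}
Then $0\le g\le16n$, and $g-|\cdot|^2$ is concave.

By the \emph{periodic case} we mean that $f$ is $p$-periodic and $K=p/a$ is an even integer. Put $\ell=\min\{\sqrt n,K\}$ in the periodic case and $\ell=\sqrt n$ otherwise, and let
\begin{equation}\label{lambda}
\lambda=4\ln(1000\ell^2)>27.
\end{equation}

\subsection{An Envelope with Prescribed Critical Points}

Let $d(t)=\dist(t,\Z)$. Define a staircase $\psi$ and a potential $P$ on $\R$ by $\psi(0)=P(0)=0$ and
\begin{equation}
\psi'(t)=A\big(e^{\lambda(d(t)-1/4)}-1\big)_+,\qquad
P'(t)=2(-1)^{\lfloor t\rfloor}d(t),
\end{equation}
where
\[
A=\frac{\lambda}{2(e^{\lambda/4}-1-\lambda/4)}.
\]
This choice gives $\int_0^1\psi'=1$. Thus $\psi$ is nondecreasing, and $\psi(t)=k$ whenever $k\in\Z$ and $|t-k|\le1/4$. The function $P$ is $2$-periodic, $0\le P\le1/2$, and $P'$ is $2$-Lipschitz. We will use
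\begin{equation}\label{psi}
0\le\psi'\le0.6\lambda,\qquad \lip\psi'\le\lambda(\psi'+A),\qquad 50\ell A\le1.
\end{equation}
The middle inequality follows by differentiation. The other two hold because $X=e^{\lambda/4}=1000\ell^2$ satisfies $X-1-\ln X\ge0.99X$ and $\ln X\le0.22\sqrt X$.

For $k\in\Z$ and $y\in\R$, let
\begin{equation}
c(k,y)=\begin{cases}
2(y-k)^2,&k\text{ even},\\
2(y-k)^2+4|y-k|+4,&k\text{ odd}.
\end{cases}
\end{equation}
Extend $c(t,y)$ to real $t$ by linear interpolation between consecutive integers. Then $c(t,y)-2y^2$ is convex in $y$ for each $t$.

The cost at an odd integer exceeds the costs at both neighboring integers, for every $y$. To quantify this, define
\[
D_k(y)=(-1)^k\big(c(k+1,y)-c(k,y)\big).
\]
If $j$ is the odd element of $\{k,k+1\}$, then $D_k(y)=2+4|y-j|\pm4(y-j)$, with a sign that depends only on $k$. Hence $D_k$ is $8$-Lipschitz, and
\begin{equation}\label{D}
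2\le D_k(y)\le10+8|y-t|\qquad\text{for all }t\in[k,k+1].
\end{equation}

For $x\in\R^n$, define
\begin{align}
F(x)&=\max_{y\in\R^n}\Big\{g(y)-\sum_{i=1}^nc(\psi(x_i),y_i)\Big\},\label{program}\\
H_0(x)&=F(x)-\sum_{i=1}^nP(x_i)-3n.\label{H0}
\end{align}

\begin{proposition}\label{prop:envelope}
The following properties hold.
\begin{enumerate}
\item[(a)] Problem \eqref{program} has a unique maximizer $y(x)$, and $|y(x)-x|\le5\sqrt n$. Moreover, $H_0(x)\le-n$ if $g(x)=0$, and $H_0(x)\ge5n/2$ if $g(x)=16n$.
\item[(b)] The function $H_0$ is $C^1$, and
\begin{equation}\label{gradbounds}
2\dist(x,\Z^n)\le|\nabla H_0(x)|\le(30\lambda+1)\sqrt n.
\end{equation}
The first inequality is an equality when $\dist(x,\Z^n)\le1/4$.
\item[(c)] At every point,
\begin{equation}\label{hess}
\lip\nabla H_0\le11\lambda|\nabla H_0|+\lambda+2.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Denote the objective in \eqref{program} by $Q(x,y)$.

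{\bfseries (a) The Maximizer and the Values of the Envelope}

The function $Q(x,\cdot)+|\cdot|^2$ is finite and concave. Thus the maximizer exists, is unique, and satisfies
\begin{equation}\label{growth}
Q(x,y(x))-Q(x,y')\ge|y(x)-y'|^2\qquad\text{for all }y'\in\R^n.
\end{equation}
The cost $c(\psi(x_i),\cdot)$ is a convex combination of costs $c(k,\cdot)$ with $|k-x_i|\le1$. Therefore
\begin{equation}\label{cbounds}
c(\psi(x_i),y_i)\ge2(|y_i-x_i|-1)_+^2,\qquad c(\psi(x_i),x_i)\le10.
\end{equation}
Testing $y=x$ gives $F(x)\ge g(x)-10n$. If $g(x)=16n$, this yields $H_0(x)\ge6n-n/2-3n=5n/2$. For every $x$, it also gives
\[
2\sum_i(|y_i(x)-x_i|-1)_+^2\le g(y(x))-g(x)+10n\le26n.
\]
Hence $|y(x)-x|\le(1+\sqrt{13})\sqrt n\le5\sqrt n$.

Suppose that $g(x)=0$. By concavity of $g-|\cdot|^2$, there is a vector $\xi$ with $g(y)\le\xi^T(y-x)+|y-x|^2$ for all $y$. Since $g\ge0$, we must have $\xi=0$. Now $s^2-2(s-1)_+^2\le2$ for $s\ge0$, so \eqref{cbounds} gives $F(x)\le2n$. Thus $H_0(x)\le-n$.

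In the periodic case, we also have $|y_i(x)-x_i|\le K/2+1\le K$. Otherwise, moving $y_i$ by $K$ in the direction of $x_i$ would preserve $g(y)$ and strictly decrease $|y_i-k|$ for every integer $k$ with $|k-x_i|\le1$. This would increase $Q$. In both cases, therefore,
\begin{equation}\label{coordinate}
|y_i(x)-x_i|\le5\ell.
\end{equation}

{\bfseries (b) The Gradient}

Since $\psi$ is constant near each integer, $\nabla_xQ$ exists and is jointly continuous. The maximizer is unique and locally bounded. Under these conditions, Danskin's theorem \cite{Danskin} states that $F$ is $C^1$ with $\nabla F(x)=\nabla_xQ(x,y(x))$. Write $k_i=\lfloor x_i\rfloor$ and $E_i=D_{k_i}(y_i(x))$. Then
\begin{equation}\label{key}
\partial_iH_0(x)=-(-1)^{k_i}\big(\psi'(x_i)E_i+2d(x_i)\big).
\end{equation}
Both terms in parentheses are nonnegative, so they cannot cancel. This proves the lower bound in \eqref{gradbounds}. If $\dist(x,\Z^n)\le1/4$, then all $\psi'(x_i)$ vanish and equality holds.

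By \eqref{D}, \eqref{coordinate} and part (a), the vector $E=(E_i)$ satisfies
\begin{equation}\label{E}
2\le E_i\le50\ell,\qquad |E|\le50\sqrt n.
\end{equation}
The upper bound in \eqref{gradbounds} follows from \eqref{psi}, \eqref{key} and \eqref{E}.

{\bfseries (c) The Variation of the Gradient}

Let $y=y(x)$ and $y'=y(x')$. Apply \eqref{growth} at $x$ and at $x'$, and add the two inequalities. The terms containing $g$ cancel. For noninteger $t$, the derivative $\partial_tc(t,\cdot)=\pm D_{\lfloor t\rfloor}$ is $8$-Lipschitz, so
\[
2|y-y'|^2\le8\sum_i|\psi(x_i)-\psi(x_i')|\,|y_i-y_i'|.
\]
Put $\beta=\max_i\psi'(x_i)$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{lipy}
\lip y(x)\le4\beta.
\end{equation}

Now let $x'\to x$. If $x_i$ is an integer, then $\partial_iF$ vanishes near $x$. Otherwise $k_i$ is locally constant, and the increment of $\partial_iF$ is, up to sign,
\[
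\big(\psi'(x_i')-\psi'(x_i)\big)E_i+\psi'(x_i')\big(D_{k_i}(y_i')-D_{k_i}(y_i)\big).
\]
The first term involves only the $i$-th coordinate of $x'-x$. By \eqref{psi}, \eqref{key} and \eqref{E}, these terms together contribute at most
\[
\max_i\lambda\big(\psi'(x_i)+A\big)E_i\le\lambda\big(|\nabla H_0(x)|+1\big)
\]
to $\lip\nabla F(x)$. By \eqref{lipy}, the second terms contribute at most $32\beta^2$. We have $\beta\le0.6\lambda$, and \eqref{key} with $E_i\ge2$ gives $\beta\le|\nabla H_0(x)|/2$. Hence $32\beta^2\le10\lambda|\nabla H_0(x)|$. The potential in \eqref{H0} contributes at most $2$, and \eqref{hess} follows.
\end{IEEEproof}

\subsection{Moving the Critical Values Away from Zero}

By Proposition \ref{prop:envelope}, the critical points of $H_0$ are exactly the points of $\Z^n$. Some of them may lie on or near the zero level. Define
\[
b(\rho)=\int_\rho^\infty\big(\min\{s,\tfrac14-s\}\big)_+\,ds,\qquad\rho\ge0.
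\]
Then $b(0)=1/64$, and $b(\rho)=0$ for $\rho\ge1/4$. The gradient of $x\mapsto b(|x|)$ is $1$-Lipschitz and has norm at most $\min\{|x|,1/8\}$. For $z\in\Z^n$, let $\sigma_z=1$ if $H_0(z)\ge0$ and $\sigma_z=-1$ otherwise. The barrier function $h$ is given by
\begin{equation}\label{h}
H(x)=H_0(x)+\sum_{z\in\Z^n}\sigma_z\,b(|x-z|),\qquad h(q)=aH(q/a).
\end{equation}
At most one term of the sum is nonzero at any point.

\begin{theorem}\label{thm:barrier}
Let $f$ be any clearance function on $\R^n$ at scale $\varepsilon$, and put
\begin{equation}\label{r}
r=\frac{\varepsilon}{576\sqrt n\,\ln(1000\ell^2)}\ \ge\ \frac{\varepsilon}{576\sqrt n\,\ln(1000n)}.
\end{equation}
The function $h$ in \eqref{h} has the following properties.
\begin{enumerate}
\item[(a)] It is $r$-regular, and its gradient is globally Lipschitz.
\item[(b)] We have $h<-r|\nabla h|$ where $f=0$, and $h>r|\nabla h|$ where $f=\varepsilon^2$.
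\item[(c)] Both $h(q)$ and $\nabla h(q)$ are determined by the single convex program \eqref{program} at $x=q/a$. Only the values of $f$ within distance $5\varepsilon/4$ of $q$ are needed.
\item[(d)] In the periodic case, $h$ is $p$-periodic.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Put $r_0=r/a=1/(36\lambda)$. By scaling, it suffices to prove (a) and (b) for $H$ with $r_0$ in place of $r$. The properties of $b$ and Proposition \ref{prop:envelope} give
\begin{equation}\label{compare}
\tfrac12|\nabla H_0|\le|\nabla H|\le\tfrac32|\nabla H_0|,\qquad
\lip\nabla H\le11\lambda|\nabla H_0|+\lambda+3.
\end{equation}
With \eqref{gradbounds}, this shows that $\nabla H$ is globally Lipschitz.

We first check that the collar stays away from the grid. Each $z\in\Z^n$ satisfies $|H(z)|\ge1/64$. For $|x-z|\le1/12$, Proposition \ref{prop:envelope}(b) and \eqref{compare} give $|\nabla H(x)|\le3|x-z|\le1/4$. Integrating from $z$, we obtain
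\begin{equation}\label{gap}
|H(x)|\ge\frac1{64}-\frac32\cdot\frac1{144}=\frac1{192}>\frac{r_0}4\ge r_0|\nabla H(x)|.
\end{equation}
Thus each point of the collar has distance more than $1/12$ from $\Z^n$. At such a point, $|\nabla H_0|\ge1/6$ by \eqref{gradbounds}. Hence $\nabla H\ne0$ there, and
\[
\lip\nabla H\le(17\lambda+18)|\nabla H_0|\le18\lambda|\nabla H_0|\le36\lambda|\nabla H|.
\]
This proves (a).

Next, $|\nabla H|\le(30\lambda+1)\sqrt n+1/8\le31\lambda\sqrt n$, so $r_0|\nabla H|\le31\sqrt n/36$. By Proposition \ref{prop:envelope}(a), we have $H\le-63n/64$ where $g=0$ and $H\ge2n$ where $g=16n$. This proves (b).

By Proposition \ref{prop:envelope}(a), the maximization can be restricted to $|y-x|\le5\sqrt n$, and $5a\sqrt n=5\varepsilon/4$. Its solution gives $H_0(x)$, and \eqref{key} gives $\nabla H_0(x)$. A sign $\sigma_z$ is needed only if $|x-z|<1/4$. In that case $\psi(x_i)=z_i$ for all $i$, so $F(z)=F(x)$ is already known. This proves (c).

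Finally, $\psi(t+2)=\psi(t)+2$, $c(t+2,y+2)=c(t,y)$ and $P(t+2)=P(t)$. Since $K$ is even, (d) follows.
\end{IEEEproof}

\begin{remark}\label{rem:computation}
On the ball $|y-x|\le5\sqrt n$, the objective in \eqref{program} is $2$-strongly concave and has supergradients of norm $O(\sqrt n)$. For a $2$-strongly concave function with supergradients bounded by $G$, the projected supergradient method has objective error at most $G^2/(T+1)$ after $T$ steps \cite[Theorem 3.9]{Bubeck}. So $O(n/\eta^2)$ steps give $F(x)$ within $\eta^2$ and, by \eqref{growth}, $y(x)$ within $\eta$. For \eqref{canonical}, each step uses one nearest-point query to $O$. The signs need not be exact either: $|H|>r_0|\nabla H|$ still holds in \eqref{gap} for any fixed signs with $\sigma_zH_0(z)\ge-1/400$. The closed-loop results below are stated for exact evaluation.
\end{remark}

\section{Cascade Controller Design}\label{sec:cascade}

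\subsection{QP-based Control Law with a Single Constraint}

Let $h$ be $r$-regular, and let $d_r>0$ be the tracking error to be tolerated. With $\alpha=(\bar v_c+d_r)/r$, define
\begin{equation}\label{QP}
\varphi(q,v_c)=\argmin_{v\in\R^n}|v-v_c|^2\quad\text{s.t.}\quad
\nabla h(q)^Tv\ge d_r|\nabla h(q)|-\alpha|h(q)|.
\end{equation}
On $\{h\ge0\}$, this is the usual robust barrier inequality. The absolute value keeps the program feasible at the critical points inside the obstacles.

\begin{proposition}\label{prop:QP}
Let $\bar v_c\ge0$, and consider commands with $|v_c|\le\bar v_c$.
\begin{enumerate}
\item[(a)] Problem \eqref{QP} has a unique solution for every $q$. It satisfies $|\varphi|\le\bar v_c+d_r$, and $\varphi(q,v_c)=v_c$ for $q\notin\mathcal C$.
\item[(b)] With $L=4(\bar v_c+d_r)/r$, we have, for all $q,q'\in\R^n$,
\begin{equation}\label{L}
|\varphi(q,v_c)-\varphi(q',v_c')|\le L|q-q'|+|v_c-v_c'|.
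\end{equation}
\item[(c)] The set $\{h\ge0\}$ is forward invariant for $\dot q=\varphi(q,v_c(t))+\tilde v(t)$ whenever $|\tilde v(t)|\le d_r$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Outside $\mathcal C$, we have $\alpha|h|>(\bar v_c+d_r)|\nabla h|$, so $v_c$ is feasible. Near any point of $\mathcal C$, the gradient is nonzero and
\[
\varphi=v_c+m\nu,\qquad m=\Big(d_r-\alpha\frac{|h|}{|\nabla h|}-\nu^Tv_c\Big)_+.
\]
If $m>0$, the normal component of $v_c$ is replaced by a number between $\nu^Tv_c$ and $d_r$. Hence $|\varphi|^2\le|v_c|^2+d_r^2$, which proves (a).

Fix $v_c$. On $\mathcal C$, we have $m\le\alpha r$, and \eqref{normal} gives $\lip m\le2\alpha+\bar v_c/r\le3\alpha$. Thus $\lip\varphi\le3\alpha+m/r\le4\alpha$ there. On the open complement of $\mathcal C$, the map $\varphi$ is constant. For fixed $q$, it is a projection onto a convex set and so is $1$-Lipschitz in $v_c$. This proves (b).

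Along a trajectory, $\dot h\ge-\alpha|h|$ almost everywhere. Suppose that $h(q(t_0))=0$ and $h<0$ on $(t_0,t_1]$. Then $\frac{d}{dt}(-h)\le\alpha(-h)$ on this interval, which contradicts Gr\"onwall's inequality. This proves (c).
\end{IEEEproof}

\subsection{Synthesis with the Velocity-Tracking Loop}

Take $h$ and $r$ from Theorem \ref{thm:barrier}, choose $0<d_r\le(\bar v-\bar v_c)/2$, and set
\begin{equation}\label{controller}
v^*=\varphi(q,v_c),\qquad\tilde v=\dot q-v^*,\qquad u=\hat u(q,\dot q,v^*)-k_D\tilde v.
\end{equation}

\begin{theorem}\label{thm:EL}
Let Assumptions \ref{ass:EL} and \ref{ass:vc} hold. Let $O$ be any nonempty closed set, with a clearance function $f$ at scale $\varepsilon$. Suppose that
\begin{equation}\label{kD}
k_D>\sqrt{\frac{\mu_2}{\mu_1}}\,\frac{\Gamma}{d_r},\qquad
\Gamma=\bar w+\mu_2\Big(v_c^d+\frac{4\bar v^2}{r}\Big),
\end{equation}
and that the initial state satisfies
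\begin{equation}\label{initial}
h(q(0))\ge0,\qquad\tilde v(0)^TM(q(0))\tilde v(0)<\mu_1d_r^2.
\end{equation}
Then the closed-loop system \eqref{EL}, \eqref{controller} has a unique solution on $[0,\infty)$. At all times,
\[
q\notin O,\qquad|\dot q|\le\bar v,\qquad|\dot q-v^*|\le d_r,\qquad|u-\hat u|\le k_Dd_r.
\]
Moreover, $v^*=v_c$ whenever $f(q)=\varepsilon^2$. In particular, \eqref{initial} holds if $f(q(0))=\varepsilon^2$ and $|\dot q(0)-v_c(0)|<d_r\sqrt{\mu_1/\mu_2}$.
\end{theorem}

\begin{IEEEproof}
By \eqref{L}, the closed-loop vector field is locally Lipschitz in the state, so there is a unique maximal solution. Let $V=\frac12\tilde v^TM(q)\tilde v$, which is locally absolutely continuous in time. As long as $V\le\mu_1d_r^2/2$, we have $|\tilde v|\le d_r$, and hence
\[
|\dot q|\le\bar v_c+2d_r\le\bar v,\qquad
|\dot v^*|\le L\bar v+v_c^d\le4\bar v^2/r+v_c^d
\]
almost everywhere. Skew-symmetry and \eqref{model} then give
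\begin{equation}\label{Vdot}
\dot V=-k_D|\tilde v|^2+\tilde v^T(\hat u-N-Cv^*+w-M\dot v^*)\le-|\tilde v|\big(k_D|\tilde v|-\Gamma\big).
\end{equation}
Suppose that $V$ first reaches $\mu_1d_r^2/2$ at a time $t_1>0$. Then $|\tilde v(t_1)|\ge d_r\sqrt{\mu_1/\mu_2}>\Gamma/k_D$. By \eqref{Vdot}, $V$ is nonincreasing on an interval ending at $t_1$, which is a contradiction.

The bounds on $\tilde v$, $\dot q$ and $u-\hat u$ therefore hold throughout. Since the velocity is bounded, the solution exists for all time. Proposition \ref{prop:QP}(c) gives $h(q(t))\ge0$, while $h<0$ on $O$. The last two assertions follow from Theorem \ref{thm:barrier}(b) and Proposition \ref{prop:QP}(a).
\end{IEEEproof}

\section{Ball Coverings That Satisfy the Distance Condition}\label{sec:balls}

A curvature bound alone does not exclude two sheets of the boundary that nearly touch. The next proposition shows that regularity does.

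\begin{proposition}\label{prop:rolling}
Let $h$ be $r$-regular, and put $\rho=r/4$. If $h(x)=0$, then $B(x,r/2)\subset\mathcal C$. Moreover, $h>0$ on $B(x+\rho\nu(x),\rho)$ and $h<0$ on $B(x-\rho\nu(x),\rho)$.
\end{proposition}

\begin{IEEEproof}
Define $s=h/|\nabla h|$ on $\mathcal C$ and $s=r\sgn h$ elsewhere. Near a point of $\mathcal C$, this is the truncation of $h/|\nabla h|$ to $[-r,r]$. Outside $\mathcal C$, it is locally constant. By \eqref{normal}, $s$ is $2$-Lipschitz. Thus $|s|<r$ on $B(x,r/2)$, so this ball lies in $\mathcal C$.

For $x'\in B(x,r/2)$, Gr\"onwall's inequality along the segment from $x$ gives
\[
|\nabla h(x')-\nabla h(x)|\le\big(e^{|x'-x|/r}-1\big)|\nabla h(x)|\le\frac{2|x'-x|}{r}|\nabla h(x)|.
\]
Integrating once more, we obtain
\[
\Big|\frac{h(x')}{|\nabla h(x)|}-\nu(x)^T(x'-x)\Big|\le\frac{|x'-x|^2}{r}.
\]
The balls $B(x\pm\rho\nu(x),\rho)$ lie in $B(x,r/2)$, and on them $\pm\nu(x)^T(x'-x)>2|x'-x|^2/r$. This proves the claim.
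\end{IEEEproof}

Theorem \ref{thm:barrier} thus has a purely geometric consequence. Any two nonempty sets at distance at least $\varepsilon$ in $\R^n$ are separated by a hypersurface along which a ball of radius $\varepsilon/(2304\sqrt n\ln(1000n))$ can roll on either side. We use this to justify the suggestion in \cite[Remark 2]{Liu}.

\begin{proposition}\label{prop:balls}
Let $O\subset\R^n$ be nonempty and closed, let $\varepsilon>0$ and $0<\eta<1$, and put
\[
\rho=\frac{\varepsilon}{2304\sqrt n\ln(1000n)},\qquad\gamma=\frac{\eta^2\rho}{64}.
\]
There is a locally finite set $Z_0$, finite if $O$ is bounded, with the following properties.
\begin{enumerate}
\item[(a)] The balls $B(z,\rho)$, $z\in Z_0$, cover $O$ and lie in $\{\dist(\cdot,O)<\varepsilon\}$.
\item[(b)] If $\dist(q,Z_0)\ge\rho-\gamma$, and $z,z'\in Z_0$ are both within distance $\rho+\gamma$ of $q$, then $|z-z'|\le\eta\rho$.
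\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Apply Theorem \ref{thm:barrier} to \eqref{canonical} with $\ell=\sqrt n$, so that $\rho=r/4$. Let $\Omega=\{h\le0\}$ and $Z=\{z:B(z,\rho)\subset\Omega\}$. Take a maximal $\gamma$-separated subset $Z_0$ of $Z$. Every point of $Z$ is within $\gamma$ of $Z_0$.

By Theorem \ref{thm:barrier}(b), $\Omega$ lies in $\{\dist(\cdot,O)<\varepsilon\}$, and $O\subset\Omega\setminus\mathcal C$. By Proposition \ref{prop:rolling}, $O$ has distance at least $r/2$ from the zero set of $h$. Thus $O\subset Z$, and (a) follows.

Take $q,z,z'$ as in (b). Then $\dist(q,Z)\ge\rho-2\gamma>0$, so $\Omega\ne\R^n$ and $h$ has a zero. Let $x$ be a zero nearest to $q$, and write $\nu=\nu(x)$. We claim that $|q-x|\le2\gamma$. If $q\notin\Omega$, then $|q-x|\le\gamma$, since $B(z,\rho)\subset\Omega$. If $q\in\Omega$, then $q=x-t\nu$ with $0\le t<\rho$, since $q\notin Z$. Proposition \ref{prop:rolling} gives $x-\rho\nu\in Z$, so $\rho-t\ge\rho-2\gamma$. This proves the claim.

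It follows that $|z-x|\le\rho+3\gamma$. The balls $B(z,\rho)$ and $B(x+\rho\nu,\rho)$ are disjoint, so $|z-x-\rho\nu|\ge2\rho$. By the parallelogram law,
\[
|z-(x-\rho\nu)|^2\le2(\rho+3\gamma)^2+2\rho^2-4\rho^2=12\rho\gamma+18\gamma^2\le16\rho\gamma=\frac{\eta^2\rho^2}4.
\]
The same bound holds for $z'$, and (b) follows.
\end{IEEEproof}

For bounded $O$, property (b) is \cite[Assumption 3]{Liu} with $d_{si}=\rho$, $d_a=\eta\rho$, $d_b=2\gamma$ and $d_h=\gamma$. Given $\bar v>2d_r$, the further inequalities on $d_a$ and $d_b$ assumed in \cite[Proposition 1]{Liu} hold for small $\eta$, because $d_a/\rho$ and $d_b/\rho$ tend to zero.

\section{A Lower Bound for Revolute Joints}\label{sec:lower}

Feedback on the configuration torus of a manipulator with revolute joints is periodic in each coordinate. The diameter of this torus grows like $\sqrt n$, so one might expect a gentle feedback to suffice when the obstacles are far away. The next theorem rules this out for the kinematic loop. It applies to every Lipschitz velocity feedback, with or without a speed limit.

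\begin{theorem}\label{thm:torus}
Let $v(t,q)$ be continuous, and $p$-periodic and $L$-Lipschitz in $q\in\R^n$. If
\[
L<\frac{4d_r}{p},
\]
then for all $q_0,q_1\in\R^n$ there is a piecewise continuous $\tilde v$ with $|\tilde v|\le d_r$ that steers
\begin{equation}\label{kin}
\dot q=v(t,q)+\tilde v(t),\qquad q(0)=q_0,
\end{equation}
to $q_1+p\Z^n$ in finite time. In every dimension, the conclusion can fail for $L=4d_r/p$.
\end{theorem}

\begin{IEEEproof}
We work on $\mathbb T^n=\R^n/p\Z^n$. Put $\delta=p/4$, and choose $T>0$ with $L\delta+2\delta/T\le d_r$. Let $\Phi_k^s$ be the undisturbed flow from time $kT$ to time $kT+s$, and write $\Phi_k=\Phi_k^T$.

For any $x$ and any vectors $\xi,\xi'$ of norm at most $\delta$, consider the path
\[
q(kT+s)=\Phi_k^s(x)+(1-s/T)\xi+(s/T)\xi',\qquad0\le s\le T.
\]
It solves the differential equation in \eqref{kin} with $|\tilde v|\le L\delta+2\delta/T\le d_r$. So the disturbance can move any point within $\delta$ of $x$ at time $kT$ to any point within $\delta$ of $\Phi_k(x)$ at time $(k+1)T$.

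Let $R_k$ be the set of $x\in\mathbb T^n$ such that every point within $\delta$ of $x$ is reachable from $q_0$ at time $(k+1)T$. Then $\Phi_0(q_0)\in R_0$. Let $1\le k\le n$, let $e_k$ be the $k$-th coordinate vector, and take $x\in R_{k-1}$ and $|\theta|\le p/2$. The point $x+\theta e_k/2$ is reachable at time $kT$, and it lies within $\delta$ of $x+\theta e_k$. Therefore
\begin{equation}\label{circle}
\Phi_k(x+\theta e_k)\in R_k\qquad\text{for all }x\in R_{k-1}\text{ and }\theta\in\R/p\Z.
\end{equation}

Define $G_0=\Phi_0(q_0)$ and, recursively,
\[
G_k(\theta_1,\ldots,\theta_k)=\Phi_k\big(G_{k-1}(\theta_1,\ldots,\theta_{k-1})+\theta_ke_k\big).
\]
By \eqref{circle}, the continuous map $G_n:\mathbb T^n\to\mathbb T^n$ takes values in $R_n$. Replacing every $\Phi_k$ by $\Phi_k^s$ and decreasing $s$ to zero gives a homotopy from $G_n$ to the translation $\theta\mapsto q_0+\theta$. Thus $G_n$ has degree one and is onto. Hence $R_n=\mathbb T^n$, which proves reachability.

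For sharpness, let $\omega$ be the odd $p$-periodic triangular wave with slopes $\pm4d_r/p$ and $\omega(p/4)=d_r$. The feedback $v(q)=-\omega(e_1^Tq)e_1$ keeps the slab $|e_1^Tq|\le p/4$ invariant for all $|\tilde v|\le d_r$.
\end{IEEEproof}

\begin{corollary}\label{cor:sharp}
Fix an even number $K\ge8$ of grid cells per joint, and let $\varepsilon=4p\sqrt n/K$. Let $O$ be nonempty, closed and invariant under $p\Z^n$, with some point at distance at least $\varepsilon$ from it; for example, $O=p\Z^n$. Let $r^*$ be the supremum of all $r$ for which some $p$-periodic $r$-regular function is negative on $O$ and positive where $\dist(\cdot,O)\ge\varepsilon$. Then, in every dimension,
\[
\frac{1}{576\ln(1000K^2)}\cdot\frac{\varepsilon}{\sqrt n}\ \le\ r^*\ \le\ \frac K4\cdot\frac{\varepsilon}{\sqrt n}.
\]
\end{corollary}

\begin{IEEEproof}
Here $a=p/K$, so the periodic case of Theorem \ref{thm:barrier} gives the lower bound. Conversely, let $h$ be any function as in the statement. Proposition \ref{prop:QP} with $\bar v_c=0$ gives a $p$-periodic feedback with Lipschitz constant $4d_r/r$. It keeps the nonempty proper subset $\{h\ge0\}$ of the torus invariant for all $|\tilde v|\le d_r$. By Theorem \ref{thm:torus}, $r\le p=K\varepsilon/(4\sqrt n)$.
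\end{IEEEproof}

\begin{remark}
Theorem \ref{thm:torus} also constrains velocity feedback on $\R^n$ that uses only the command and the positions of the obstacles relative to the robot, as the outer loop of \cite{Liu} does. Take a constant command and $O=p\Z^n$ with $p=2\varepsilon/\sqrt n$. The feedback is then $p$-periodic, and the center of a lattice cell has distance $\varepsilon$ from $O$. Safety from that point for all $|\tilde v|\le d_r$ requires $L\ge2\sqrt n\,d_r/\varepsilon$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

Every closed obstacle set can be enlarged by less than $\varepsilon$ so that it is described by one barrier function whose zero level set has curvature $O(\sqrt n\log(2n)/\varepsilon)$. The function is evaluated by a local convex program. For static obstacles, this removes the distance condition from robust cascade control of fully actuated EL systems, and it makes the gain independent of the environment. On a torus with a fixed number of grid cells per joint, the optimal curvature has order exactly $\sqrt n/\varepsilon$.

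The results have three limitations. First, the constants are conservative, and no numerical or experimental validation is given. Second, the constructed boundary may be corrugated at the grid scale and may close passages narrower than $2\varepsilon$, so progress toward a goal is not guaranteed within distance $\varepsilon$ of the obstacles. Third, the lower bound uses periodicity. Whether nonperiodic barrier functions on $\R^n$ can achieve a better dependence on $n$ remains open.

\end{document}
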